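# ON THE CONVERGENCE OF TWO-STAGE ITERATIVE PROCESSES WHEN THE INNER ERROR IS NOT SMALL IN NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nichols proved that a two-stage process with a convergent outer operator $C$ converges once the error operator of each inner solve is sufficiently small in norm. This paper examines how far that requirement can be relaxed for a stationary inner iteration with operator $H$ on a complex Banach space. Suppose that $H^nx\to0$ for each $x$, that $H$ satisfies Ritt's condition, that $\rho(C)<1$, and that $C-cI$ is compact for some $0\le c<1$. It is shown that there is a number $P$ such that the process converges for every sequence of inner iteration counts $p_k\ge P$. Counterexamples show that the class of inner operators cannot be enlarged if all these outer operators are admitted. In Hilbert space the same is true with the roles reversed. The proof gives a bound for $P$ that is independent of the dimension, and a $2\times2$ example shows that its order cannot be improved in general. Applications to difference equations and estimates of work are included.

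## 1. Introduction

A two-stage process for the equations $Af=b$ uses a splitting $A=M-N$ and replaces each solution of a system with matrix $M$ by a number of inner iterations. Let $C=M^{-1}N$, let $H$ be the inner iteration matrix, and let $p_k$ inner iterations be made at the $k$th outer step. Nichols [14, Theorem 1] showed that, when both iterations are convergent, the combined process converges for all sequences $p_k\ge P$. Her number $P$ is determined by

$$\|H^p\|<(1-\|C\|)/\|I-C\|\qquad\text{for all }p\ge P.\tag{1}$$

For difference equations this number can grow rapidly as the mesh is refined. In the limiting case of operators with $H^nx\to0$ for each $x$ but $\rho(H)=1$, condition (1) is never satisfied.

Later general results, such as those of Golub and Overton [7] and Frommer and Szyld [6], also rest on a small relative inner error. Convergence with arbitrary counts has been obtained under sign conditions or diagonal dominance (Lanzkron, Rose and Szyld [10], Frommer and Szyld [6]) and for suitable Hermitian splittings (Nichols [14], Migallón and Penadés [12]). The closest work in method concerns variable-step approximations of holomorphic semigroups (Palencia [15], Bakaev and Ostermann [3]). There the factors are rational functions of one operator. Those of a two-stage process need not commute.

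We show that, when $H$ satisfies Ritt's condition, smallness of $H^m$ can be replaced by smallness of $H^m(C-cI)$, where $0\le c<1$ (Theorem 1). No symmetry, commutativity or sign condition is needed, and the ratios $p_{k+1}/p_k$ are unrestricted. It follows that Nichols's theorem extends to strongly convergent Ritt iterations when $C-cI$ is compact.

We then show where this extension ends. Any other strongly convergent inner iteration fails for some compact outer operator of arbitrarily small norm (Theorem 2). In Hilbert space, any other convergent outer operator fails for some strongly convergent Ritt iteration (Theorem 3). Finally, (1) can be correct to within a constant factor even when every stationary process converges (Theorem 4).

## 2. Definitions

All operators are bounded and act on a nonzero complex Banach space $X$, possibly of finite dimension. Each inner iteration starts from the current outer iterate. An outer step with $p$ inner iterations then multiplies the error by

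$$C_p=I-(I-H^p)(I-C),\tag{2}$$

as in [14]. After $k$ steps the error operator is $F_k=C_{p_k}\cdots C_{p_1}$. The counts $p_k$ are always positive integers.

We call $H$ *strongly convergent* if $H^nx\to0$ for every $x$. A positive integer $P$ is a *threshold* for $(C,H)$ if $F_kx\to0$ for every $x$ and every sequence with all $p_k\ge P$.

We call $H$ a *Ritt operator with constant $\kappa$* if $\rho(H)\le1$ and

$$\|H^n\|\le\kappa,\qquad \|H^n(I-H)\|\le\frac{\kappa}{n+1},\qquad \|(\lambda-H)^{-1}\|\le\frac{\kappa}{|\lambda-1|}\tag{3}$$

for all $n\ge0$ and $|\lambda|>1$. The first two inequalities hold with some constant if and only if the third does (Lyubich [11], Nagy and Zemánek [13]). A self-adjoint operator with spectrum in $[0,1]$ satisfies (3) with $\kappa=2$, however slowly its powers converge.

## 3. Convergence

**THEOREM 1.** *Let $\kappa,\gamma\ge1$ and $0\le c<r<1$. There are positive constants $\delta_0,Q,\alpha$, depending only on $\kappa,\gamma,c,r$, with the following property. Let $H$ satisfy (3), let $\|C^n\|\le\gamma r^n$ for all $n\ge0$, and let $m\ge0$ be an integer such that*

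$$\|H^m(C-cI)\|\le\delta_0.\tag{4}$$

*If $p_j\ge Qm$ for all $j$, then*

$$\|F_k\|\le Q\exp\Big(-\alpha\sum_{j=1}^k\min\{1,p_j/\tau\}\Big),\tag{5}$$

*where $\tau=\|(I-H)^{-1}\|$, or $\tau=\infty$ if $I-H$ is not invertible. If in addition $H$ is strongly convergent, then $F_kx\to0$ for every $x$.*

We shall compare $F_k$ with the powers of a single operator $E$. Lemmas 1 and 2 estimate $E$ and the errors of the comparison. Lemma 3 sums these errors with a bound independent of the sequence $p_k$.

Put

$$\omega=1-c,\quad K=(C-cI)/\omega,\quad B=I-K,\quad L=I-H,$$
$$S_p=\sum_{0\le j<p}H^j,\qquad D_p=I-H^p=LS_p.$$

Let $\delta\le\omega$ be the reciprocal of a large integer, to be fixed later, and set $\delta_0=\omega\delta$. Then (4) reads $\|H^mK\|\le\delta$, and we may assume that $m$ is the least such integer. Define

$$q=m/\delta,\quad n_0=m/\delta^3,\quad L_q=L(I+qL)^{-1},\quad G=L_qB,\quad E=I-G.\tag{6}$$

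Here $L_q$ is the Yosida approximation of $L$. Either $q=0$ or $\omega q\ge1$.

In this section $O(\cdot)$ denotes a bound in norm whose constant depends only on $\kappa,\gamma,c,r$, and **not on $\delta$**. The operators $K$, $B$ and $B^{-1}=\omega(I-C)^{-1}$ are $O(1)$, and $H^nK=O(\delta)$ for $n\ge m$.

**LEMMA 1.** *If $\delta$ is sufficiently small, then*

$$E^n=O(1),\qquad GE^n=O(1/(n+1))\qquad(n\ge0),\tag{7}$$
$$E^n=B^{-1}H^n+O(\delta)\qquad(n\ge n_0).\tag{8}$$

*Proof.* Let $\lambda=1+z$ with $|\lambda|>1$, which is equivalent to $\operatorname{Re}(1/z)>-1/2$. Put

$$w=z/(1+qz),\qquad\zeta=1+\omega qz.$$

Since $|1+tz|>1$ for $t\ge1$, we have $|1+qz|\ge1$ and $|\zeta|\ge1$. From $1/w=q+1/z$ we also find $|1+w|>1$ and $q|w|\le\min\{2,q|z|\}$. The resolvent $R_0=(z+L_q)^{-1}$ therefore exists, and

$$zR_0=qwI+(1-qw)\,w(w+L)^{-1}=O(1).$$

Writing $K=H^mK+LS_mK$, we obtain $w(w+L)^{-1}K=O(\delta+m|w|)=O(\delta)$. Hence

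$$zR_0K=qwK+O(\delta).\tag{9}$$

Direct calculation gives

$$z+G=(z+L_q)(B+zR_0K),\qquad B+qwK=\frac{\zeta-C}{\zeta-c}.\tag{10}$$

The last operator has an inverse of norm at most $2\gamma/(1-r)$. For small $\delta$, it follows from (9) and (10) that $R=(z+G)^{-1}=(\lambda-E)^{-1}$ exists and is $O(1/|z|)$. In particular $GR=I-zR=O(1)$.

On the circle $|\lambda|=1+1/(n+1)$ we use

$$(n+1)E^n=\frac1{2\pi i}\oint\lambda^{n+1}R^2\,d\lambda,\qquad \binom{n+2}{2}GE^n=\frac1{2\pi i}\oint\lambda^{n+2}GR^3\,d\lambda.\tag{11}$$

On this circle $\oint|z|^{-s}|d\lambda|=O((n+1)^{s-1})$ for $s=2$ and $s=3/2$. This proves (7).

Let $\eta=\delta+(q|z|)^{1/2}$. By (9), $R_0K=O(\eta/|z|)$. Consequently both

$$R-B^{-1}R_0=-B^{-1}(R_0K)(zR)\quad\text{and}\quad R_0B^{-1}-R_0=R_0KB^{-1}$$

are $O(\eta/|z|)$, and so $R^2=B^{-1}R_0^2+O(\eta/|z|^2)$. The first formula in (11), applied to $E$ and to $I-L_q$, gives

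$$E^n=B^{-1}(I-L_q)^n+O\big(\delta+(q/(n+1))^{1/2}\big).$$

For $q=0$ this is (8).

For $q\ge1$ we use the variance argument of Chernoff [5]. We have $I-L_q=\varphi(H)$, where

$$\varphi(x)=1-\frac1q+\frac1{q(1+q-qx)}$$

is the generating function of a probability distribution with mean $1$ and variance $2q$. Thus $(I-L_q)^n$ is an average of powers $H^j$, in which $j$ has mean $n$ and variance $2qn$. Treating $j\ge n/2$ and $j<n/2$ separately, we find from (3) that $\|H^j-H^n\|\le4\kappa|j-n|/n$. Therefore $(I-L_q)^n=H^n+O((q/n)^{1/2})$. Since $q/n_0=\delta^2$, (8) follows. ∎

Now define $\Delta_p=I-D_pB-E^p$, so that

$$C_p=\omega E^p+(cI+\omega\Delta_p).\tag{12}$$

A *run* is a nonempty finite set $J$ of consecutive outer indices. Let $\nu=\nu(J)$ be its cardinality and let $p_J=\max_{j\in J}p_j$. We write

$$\Pi_J=\prod_{j\in J}(cI+\omega\Delta_{p_j}),\qquad \Delta_J=\Pi_J-c^\nu I,$$

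with later factors on the left, and we put $\Pi_\emptyset=I$. Finally, for $s>0$ and $a\ge0$, let

$$u(s,a)=\Big(\frac{s}{s+a}\Big)^{3/4},\qquad u(\infty,a)=1.$$

**LEMMA 2.** *There is $\sigma\in(0,1)$, depending only on $\kappa,\gamma,c,r$, such that the following holds for sufficiently small $\delta$. If $p_j\ge n_0$ for $j\in J$, then for all integers $a,b\ge0$,*

$$\|E^a\Delta_JE^b\|\le O(\nu^2\sigma^\nu)\,u(p_J,a)\,u(p_J,b).\tag{13}$$

*If $a\ge n_0$, the right side may be multiplied by $\delta^{1/4}$.*

*Proof.* We first consider a single step with $p\ge n_0$. Let $U_j=S_j+qD_j$ and $W_j=\sum_{0\le i<j}E^i$. These are $O(p)$ for $j\le p$, because $q\le p$. Since $D_j=L_qU_j$ and $I-E^j=GW_j$,

$$\Delta_p=G(W_p-B^{-1}U_pB)=(W_p-U_p)G.$$

Moreover,

$$pI-W_p=G\sum_{j<p}W_j,\qquad pI-U_p=GB^{-1}\Big(\sum_{j<p}U_j-qU_p\Big).$$

Thus $\Delta_p$ has each of the forms $O(1)$, $G\,O(p)$, $O(p)\,G$ and $G\,O(p^2)\,G$. We choose among them according to whether $a$ and $b$ exceed $p$, and obtain from (7)

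$$E^a\Delta_pE^b=O\Big(\frac{p}{p+a}\cdot\frac{p}{p+b}\Big).\tag{14}$$

Next, $I-D_pB=K+H^p-H^pK$. By (8),

$$\Delta_p=K(I-B^{-1}H^p)+O(\delta).\tag{15}$$

It follows that

$$(cI+\omega\Delta_p)K=KC+O(\delta),\qquad E^a\Delta_p=O(\delta)\quad(a\ge n_0).\tag{16}$$

Now number the members of $J$ as $1,\dots,\nu$. Expanding according to the first factor $\Delta$ that occurs gives

$$\Pi_J=c^\nu I+\omega\sum_{i=1}^\nu c^{i-1}\Pi_{\{i+1,\dots,\nu\}}\Delta_{p_i}.$$

Apply (15) to $\Delta_{p_i}$ and then use the first relation in (16) repeatedly. Since $c<r$, the result is $\Pi_J=O(\nu r^\nu)+O_\nu(\delta)$, where the last constant may depend on $\nu$.

Choose $\nu_0$ so large that the first term has norm at most $1/4$ for $\nu=\nu_0$ and that $\sigma=2^{-1/\nu_0}\ge c$. For small $\delta$, every product of length $\nu_0$ then has norm at most $1/2$. Hence $\Pi_J=O(\sigma^\nu)$ for all $\nu$.

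Finally, expand $\Delta_J$ according to the first and last factors $\Delta$ that occur. There are at most $\nu^2$ terms, each of the form

$$\omega c^{\nu-1}\Delta_{p_i}\qquad\text{or}\qquad \omega^2c^{\nu-j+i-1}\Delta_{p_j}\Pi_{\{i+1,\dots,j-1\}}\Delta_{p_i}\quad(i<j).$$

By (14),

$$\|E^a\Delta_JE^b\|\le O(\nu^2\sigma^\nu)\,\frac{p_J}{p_J+a}\cdot\frac{p_J}{p_J+b},$$

which implies (13). If $a\ge n_0$, then (16) also gives the bound $O(\nu^2\sigma^\nu\delta)$. The geometric mean of the two bounds, with weights $3/4$ and $1/4$, proves the last assertion. ∎

For the next lemma, consider a finite family of half-open intervals $J\subset[0,t)$, with lengths $\ell_J>0$ and weights $w_J\ge0$. Different members may occupy the same interval. A *chain* is a sequence $J_1,\dots,J_n$ of disjoint members, ordered from left to right. Its gaps $a_0,\dots,a_n$ are the lengths of the successive complementary pieces of $[0,t)$. Its weight is

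$$\prod_{i=1}^n w_{J_i}\,u(\ell_{J_i},a_{i-1})\,u(\ell_{J_i},a_i).\tag{17}$$

The empty chain has weight $1$.

**LEMMA 3.** *If $\sum_{J\ni v}w_J\le\varepsilon=1/128$ for every point $v$, then the weights of all chains have sum at most $2$.*

*Proof.* Take a half-open subinterval $\mathcal I$ of length $g$, and $s,s'\in(0,\infty]$. Consider the chains in $\mathcal I$ whose members have length at most $\min\{s,s'\}$, with gaps measured in $\mathcal I$. Multiply the weight of each by $u(s,a_0)u(s',a_n)$, and call the sum $Z$. We prove

$$Z\le2u(s,g)u(s',g)\tag{18}$$

by induction on the number of members contained in $\mathcal I$. The lemma is the case $\mathcal I=[0,t)$, $s=s'=\infty$.

The empty chain contributes $u(s,g)u(s',g)$. Split any other chain at its leftmost longest member $J$. Let $J$ have length $\ell$ and lie at distances $a,b$ from the left and right ends of $\mathcal I$, so that $g=a+\ell+b$. The induction hypothesis applies to the two sides, with parameters $(s,\ell)$ and $(\ell,s')$. Hence

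$$Z\le u(s,g)u(s',g)+4\sum_{J\subset\mathcal I,\ \ell\le s,s'}w_J\,u(s,a)u(\ell,a)u(\ell,b)u(s',b).\tag{19}$$

Consider the terms with $a\le b$. For these, $\ell+b\ge g/2$ and $s'+g\le2(s'+b)$, so that

$$u(\ell,b)u(s',b)\le2^{3/2}(\ell/g)^{3/4}u(s',g).$$

For $a<v<a+\ell$, the inequality $\ell\le s$ gives

$$u(s,a)\le\min\{1,s/v\}^{3/4},\qquad u(\ell,a)\ell^{-1/4}=\frac{\ell^{1/2}}{(\ell+a)^{3/4}}\le\min\{1,s/v\}^{1/2}v^{-1/4}.$$

Multiply these inequalities, integrate over $a<v<a+\ell$, and sum with the weights $w_J$. This yields

$$\sum_J w_J\,u(s,a)u(\ell,a)\ell^{3/4}\le\varepsilon\int_0^g\min\{1,s/v\}^{5/4}v^{-1/4}\,dv\le\tfrac{10}{3}\varepsilon\min\{s,g\}^{3/4}.$$

Since $\min\{1,s/g\}^{3/4}\le2^{3/4}u(s,g)$ and $\frac{10}{3}2^{9/4}<16$, the terms with $a\le b$ contribute at most $16\varepsilon\,u(s,g)u(s',g)$ to the sum in (19). By symmetry the same holds for the others. As $1+128\varepsilon=2$, (18) is proved. ∎

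*Proof of Theorem 1.* Let $p_j\ge3n_0$ for all $j$.

We begin with the decay of $E^a$. Suppose that $\tau<\infty$, and note that $\tau\ge1/\kappa$. If $m\ge1$, its minimality gives $\delta<\|H^{m-1}K\|\le\kappa\tau\|K\|/m$. In every case, therefore, $q=O(\tau/\delta^2)$ and

$$G^{-1}=B^{-1}(L^{-1}+qI)=O(\tau/\delta^2).$$

By (7), $\|E^n\|\le1/2$ for some positive integer $n=O(\tau/\delta^2)$. Hence there is $\theta>0$, depending only on $\delta,\kappa,\gamma,c,r$, such that

$$\|E^a\|\le O(1)e^{-3\theta a/\tau}\quad(a\ge0),\qquad e^\theta\sigma\le\sigma^{1/2}.\tag{20}$$

This also holds when $\tau=\infty$.

Multiply out $F_k$ using (12). In each term, the indices at which the second summand is chosen form maximal runs. Replace each resulting $\Pi_J$ by $c^\nu I+\Delta_J$ and multiply out again. A term is now specified by two choices:

- a family $\mathcal C=(J_1,\dots,J_n)$ of disjoint, nonadjacent runs in $\{1,\dots,k\}$, which carry the factors $\Delta_{J_i}$;
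- a factor $\omega E^{p_j}$ or $cI$ at each other index, the former being compulsory at indices adjacent to a run of $\mathcal C$.

We write the sum over the second choice as an expectation. Let $\xi_1,\xi_2,\dots$ be independent, each equal to $1$ with probability $\omega$ and to $0$ with probability $c$. In each run mark the first index at which $p_j=p_J$. Call $\mathcal C$ *admissible* for $\xi$ if $\xi_j=1$ at its marked indices and at all indices in $\{1,\dots,k\}$ adjacent to its runs. Then

$$F_k=\mathbb E\,Y_k,\qquad Y_k=\sum_{\mathcal C\ \mathrm{admissible}}T_{\mathcal C},\qquad T_{\mathcal C}=\omega^{-n}E^{a_n}\Delta_{J_n}E^{a_{n-1}}\cdots\Delta_{J_1}E^{a_0}.\tag{21}$$

Here $a_0,\dots,a_n$ are the sums of $\xi_jp_j$ over the indices before, between and after the runs. The factor $\omega^{-n}$ compensates for the condition on the marked indices.

Fix $\xi$ and let $t_j=\sum_{i\le j}\xi_ip_i$. To each run $J=\{i,\dots,j\}$ with $\xi=1$ at its marked index, assign the interval $[t_{i-1},t_j)$. Its length satisfies $\ell_J\ge p_J$. An admissible family becomes a chain in $[0,t_k)$ with gaps $a_i$, and $a_i\ge3n_0$ for $1\le i<n$.

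Put $b_i=\lfloor a_i/3\rfloor$ and write $E^{a_i}=E^{b_i}E^{a_i-2b_i}E^{b_i}$. Apply Lemma 2 to each $E^{b_i}\Delta_{J_i}E^{b_{i-1}}$, and (20) to the remaining factors. The gain $\delta^{1/4}$ is available for every run except possibly the last. Also $u(p_J,\lfloor a/3\rfloor)\le3u(\ell_J,a)$. With $\nu(\mathcal C)=\sum_i\nu(J_i)$, it follows that

$$\exp\Big(\theta\nu(\mathcal C)+\theta\sum_i a_i/\tau\Big)\|T_{\mathcal C}\|$$

is at most $O(\delta^{-1/4})$ times the weight (17), where

$$w_J=Q_1\delta^{1/4}\nu(J)^2\sigma^{\nu(J)/2}$$

and $Q_1$ is independent of $\delta$.

A point of $[0,t_k)$ belongs to the intervals of at most $\nu$ runs of cardinality $\nu$. We now fix $\delta$, small enough for Lemmas 1 and 2 and such that

$$Q_1\delta^{1/4}\sum_{\nu\ge1}\nu^3\sigma^{\nu/2}\le1/128.$$

Lemma 3 then gives, for every $\xi$ and $k$,

$$\sum_{\mathcal C\ \mathrm{admissible}}\exp\Big(\theta\nu(\mathcal C)+\theta\sum_i a_i/\tau\Big)\|T_{\mathcal C}\|\le Q,\tag{22}$$

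with $Q$ depending only on $\kappa,\gamma,c,r$. We take $Q\ge3/\delta^3$, so that $p_j\ge Qm$ implies $p_j\ge3n_0$.

Let $s_j=\min\{1,p_j/\tau\}$. The exponent in (22) is at least $\theta\sum_j\xi_js_j$, and

$$\mathbb E\,e^{-\theta\xi_js_j}=1-\omega(1-e^{-\theta s_j})\le e^{-\alpha s_j},\qquad \alpha=\omega(1-e^{-\theta}).$$

Taking expectations proves (5).

Suppose finally that $H$ is strongly convergent. The range of $G$ equals that of $L$. It is dense, since it contains $x-H^nx$ for all $x$ and $n$. By (7), $E$ is strongly convergent.

Fix $x$, a positive integer $d$, and a sequence $\xi$ with infinitely many ones. We choose $0=k_0<k_1<\dots<k_d$ successively. Given $k_i$, there are only finitely many families $\mathcal C'$ in $\{1,\dots,k_i\}$. Forming $T_{\mathcal C'}$ with $k=k_i$, we can therefore choose $k_{i+1}$ so that

$$\sum_{\mathcal C'}\|E^{t_{k_{i+1}}-t_{k_i}}T_{\mathcal C'}x\|\le d^{-2}.$$

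Let $k\ge k_d$. By (22), the families with $\nu(\mathcal C)\ge d$ contribute at most $Qe^{-\theta d}\|x\|$ to $\|Y_kx\|$. Every other family misses one of the $d$ index sets $(k_i,k_{i+1}]$. For such a family,

$$T_{\mathcal C}=T_{\mathcal C''}E^{t_{k_{i+1}}-t_{k_i}}T_{\mathcal C'},$$

where $\mathcal C''$ is admissible for the process that starts after step $k_{i+1}$. Applying (22) to that process, we obtain

$$\|Y_kx\|\le Qe^{-\theta d}\|x\|+Q/d.$$

Thus $Y_kx\to0$ almost surely. Since $\|Y_k\|\le Q$, bounded convergence gives $F_kx\to0$. ∎

**COROLLARY 1.1.** *Let $H$ be a strongly convergent Ritt operator. If $\rho(C)<1$ and $C-cI$ is compact for some $0\le c<1$, then $(C,H)$ has a threshold.*

*Proof.* Choose $r$ with $\max\{c,\rho(C)\}<r<1$, and a corresponding $\gamma$. We use the principle, familiar from the approximation of integral equations (Anselone [1]), that strong convergence is uniform on compact sets. It gives $\|H^m(C-cI)\|\to0$, so (4) holds for some $m$. ∎

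**COROLLARY 1.2.** *For $\kappa\ge1$ and $0\le c<1$ there is $\delta_1>0$ such that $P=1$ is a threshold whenever $H$ is strongly convergent, (3) holds, and $\|C-cI\|\le\delta_1$.*

*Proof.* Take $m=0$, $\gamma=1$, $r=(1+c)/2$ and $\delta_1=\min\{\delta_0,(1-c)/2\}$. ∎

## 4. Divergence

We now show that the hypotheses of Corollary 1.1 are forced. By the uniform boundedness principle, if the powers of $C_p$ are unbounded, then the process with $p_k=p$ diverges for some initial error.

**THEOREM 2.** *Let $H$ be strongly convergent. Then $(C,H)$ has a threshold for every compact $C$ with $\rho(C)<1$ if and only if $H$ is a Ritt operator. If $H$ is not a Ritt operator, there are compact operators $C$ of arbitrarily small norm such that*

$$\max\{\rho(C_p),\rho(C_{p+1})\}>1\qquad\text{for all }p\ge1.\tag{23}$$

*Proof.* By Corollary 1.1, only the last assertion needs proof. Let $H$ not be a Ritt operator. Its powers are bounded. If $H^p$ and $H^{p+1}$ were both Ritt operators, then

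$$H^{n+p}(I-H)=H^nD_{p+1}-H^nD_p$$

would have norm $O(1/n)$, and $H$ would be a Ritt operator. Hence the set $\mathcal P$ of those $p$ for which $H^p$ is not a Ritt operator contains one of any two consecutive positive integers.

Let $\mathcal K$ be the open unit ball of the space of compact operators. We claim that $C_p$ is not a Ritt operator when $C\in\mathcal K$ and $p\in\mathcal P$.

Suppose that it is. Its resolvent bound then extends to $\Omega=\{\lambda:|\lambda|\ge1,\ \lambda\ne1\}$. Put

$$\Phi(\lambda)=(\lambda-C_p)^{-1}D_p=\big[I-(\lambda-1)(\lambda-C_p)^{-1}\big](I-C)^{-1}.\tag{24}$$

The operators $(\lambda-1)(\lambda-C_p)^{-1}$ are uniformly bounded, and they tend to zero on the range of $I-C_p$ as $\lambda\to1$. That range equals the range of $D_p$, which is dense. Thus $\Phi(\lambda)\to(I-C)^{-1}$ strongly. As $C$ is compact, $\Psi(\lambda)=I+\Phi(\lambda)C$ tends in norm to $(I-C)^{-1}$ as $\lambda\to1$. It tends to $I$ as $\lambda\to\infty$.

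Furthermore,

$$\lambda-H^p=(\lambda-C_p)\Psi(\lambda).$$

Since $H^p$ has no eigenvalue in $\Omega$, the operator $\Psi(\lambda)$ is injective there, and so invertible by the Fredholm alternative. By continuity and the two limits, $\Psi^{-1}$ is bounded on $\Omega$. The last identity now shows that $H^p$ is a Ritt operator. This contradiction proves the claim.

For $p\in\mathcal P$ let $\mathcal U_p=\{C\in\mathcal K:\rho(C_p)>1\}$. Since $C_p-H^p$ is compact, the spectrum of $C_p$ outside the closed unit disk consists of isolated eigenvalues. These persist under small perturbations, so $\mathcal U_p$ is open.

To see that it is dense we use the rank-one construction from the theory of stability radii (Hinrichsen and Pritchard [9]). Let $C\in\mathcal K\setminus\mathcal U_p$. By the claim and (24), $\Phi$ is unbounded on $|\lambda|>1$. Choose such a $\lambda$ and a unit vector $y$ for which $x=\Phi(\lambda)y$ has arbitrarily large norm. There is a rank-one operator $V$ with $Vx=y$ and $\|V\|=1/\|x\|$. Then $(C_p+D_pV)x=\lambda x$, so $C+V\in\mathcal U_p$ when $\|x\|$ is large enough.

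By Baire's theorem, $\bigcap_{p\in\mathcal P}\mathcal U_p$ is dense in $\mathcal K$. Each of its members satisfies (23). ∎

**THEOREM 3.** *Let $X$ be an infinite-dimensional complex Hilbert space and let $\rho(C)<1$. Then $(C,H)$ has a threshold for every strongly convergent Ritt operator $H$ if and only if $C-cI$ is compact for some $0\le c<1$. Otherwise there is such an $H$ for which the powers of $C_p$ are unbounded for every $p\ge1$.*

*Proof.* Again only the last assertion needs proof.

Suppose first that $C-cI$ is compact for some complex $c\notin[0,1)$. Then $|c|<1$ and $|c|+|1-c|>1$. We can therefore choose $\zeta$ with $\operatorname{Re}\zeta>0$ and

$$|c+(1-c)e^{-\zeta}|>1.$$

Let $H$ be diagonal in an orthonormal basis, with eigenvalues $e^{-\zeta/j}$, $j=1,2,\dots$, each of infinite multiplicity. It is a strongly convergent contraction, and

$$\|H^n(I-H)\|\le\sup_j(|\zeta|/j)e^{-n\operatorname{Re}\zeta/j}=O(1/n).$$

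Thus it is a Ritt operator. Since $C_p$ differs from $cI+(1-c)H^p$ by a compact operator, its essential spectrum contains $c+(1-c)e^{-\zeta}$ for every $p$.

Now suppose that $C$ is not a scalar plus a compact operator. The same is then true of $Y=(I-C)^{-1}$. We need an orthonormal system $e_1,f_1,e_2,f_2,\dots$ and numbers $a\in\mathbb C$, $b>0$, such that

$$Ye_n=ae_n+bf_n+o(1).\tag{25}$$

This device goes back to Brown and Pearcy [4], and we recall the argument.

Assume that $Yx_n-\langle Yx_n,x_n\rangle x_n\to0$ for every weakly null sequence of unit vectors. Two such sequences cannot give different limits of $\langle Yx_n,x_n\rangle$. Indeed, after passing to a subsequence of one they are asymptotically orthogonal, and their normalized sums would violate the assumption. There is thus a common limit $a$, and $Y-aI$ is compact, which is excluded. Hence some weakly null sequence of unit vectors satisfies $Yx_n=ax_n+by_n+o(1)$, with $b>0$ and unit vectors $y_n\perp x_n$. The $y_n$ are also weakly null. Orthonormalizing a sufficiently sparse subsequence gives (25).

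Let $g_n=e_n-b^{-1}(1+\bar a)f_n$ and define

$$Hx=\sum_{n\ge1}\Big(1-\frac1{n!}\Big)\langle x,g_n\rangle e_n.$$

We have $\langle e_i,g_j\rangle=\delta_{ij}$ and, for any bounded sequence $s_n$,

$$\Big\|\sum_n s_n\langle\,\cdot\,,g_n\rangle e_n\Big\|\le\|g_1\|\sup_n|s_n|.\tag{26}$$

It follows that $H$ is a strongly convergent Ritt operator.

Fix $p$ and put $d_n=1-(1-1/n!)^p$. Then $D_pe_n=d_ne_n$ and $d_n/d_{n-1}\to0$. The projections $P_n=\sum_{j\ge n}\langle\,\cdot\,,g_j\rangle e_j$ are uniformly bounded, and (25) gives $P_nYe_n=-e_n+o(1)$. On the range of $I-P_n$, the operator $D_p$ has the inverse

$$I+\sum_{j<n}(d_j^{-1}-1)\langle\,\cdot\,,g_j\rangle e_j,$$

whose norm is $O(1/d_{n-1})$ by (26). There are therefore vectors $v_n\to0$ with $D_pv_n=d_n(I-P_n)Ye_n$.

The vectors $z_n=Y(e_n-v_n)$ are bounded away from zero for large $n$, while

$$(1+d_n-C_p)z_n=(d_nY+D_p)(e_n-v_n)=d_n(P_nYe_n+e_n-Yv_n)=o(d_n).$$

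If the powers of $C_p$ were bounded, the Neumann series would give $\|(1+d_n-C_p)^{-1}\|=O(1/d_n)$, a contradiction. ∎

The next example concerns the size of the threshold. Here divergence is caused entirely by variation of $p_k$.

**THEOREM 4.** *Let $0<\mu<1$ and*

$$H=\begin{bmatrix}0&0\\0&\mu\end{bmatrix},\qquad C=\frac9{50}\begin{bmatrix}-3&-4\\4&-3\end{bmatrix}.$$

*Then $\|C\|_2=0.9$ and $\rho(C_p)<1$ for every $p\ge1$, but every threshold satisfies*

$$P>\frac1{7(1-\mu)}.\tag{27}$$

*Proof.* The matrix $C$ is $0.9$ times a rotation. If $C_px=\lambda x$ with $|\lambda|\ge1$, then $x=(\lambda-H^p)^{-1}(I-H^p)Cx$. Since $1-h\le|\lambda-h|$ for $0\le h<1$, we obtain $\|x\|_2\le0.9\|x\|_2$. Hence $x=0$, and $\rho(C_p)<1$.

With $d=1-\mu^p$ we have $C_p=I-\operatorname{diag}(1,d)(I-C)$. Exact calculation gives

$$\det(I+CC_p)=-0.2042+1.4067\,d.$$

If $p\le1/(7(1-\mu))$, then $d\le1/7$ and the determinant is negative. So $CC_p$ has a real eigenvalue less than $-1$. As $C_{p'}\to C$, we have $\rho(C_{p'}C_p)>1$ for all large $p'$. The process that alternates $p$ and $p'$ then diverges for some initial error. ∎

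In this example condition (1), in the Euclidean norm, reads $\mu^p<1/17$. It gives a threshold of at most $1+(\log17)/(1-\mu)$. As $\mu\to1$, Nichols's threshold is therefore within a factor $20$ of the least possible one.

Theorem 1 applies with $\kappa=2$, $\gamma=1$, $c=0$, $r=0.9$ and $m$ of order $1/(1-\mu)$. By (27), the quantity $Qm$ in that theorem cannot in general be replaced by any function that is $o(m)$.

## 5. Examples and applications

Many inner iterations for a symmetric positive definite matrix $M$ satisfy (3) in the energy norm, with a constant independent of the mesh. Symmetric Gauss–Seidel iteration does so with $\kappa=2$. So does Jacobi iteration when it is damped enough to have nonnegative eigenvalues. For Gauss–Seidel iteration with a fixed number of colors, $H$ is a product of that number of orthogonal projections, and $\kappa$ depends only on this number (see Badea and Seifert [2, §4]). By Corollary 1.2, these methods may be used with arbitrary counts whenever the energy norm of $C$ is below a constant independent of the mesh.

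Our first example uses a scheme of the type studied by Gunn [8]. Discretize $-\Delta f+\beta\cdot\nabla f$ on the unit square by central differences, with Dirichlet conditions, a constant real vector $\beta\ne0$, and mesh width $h\le1/2$. Then $A=M+V$, where $M=M_1+M_2$, the matrices $M_i\ge8I$ are symmetric and commute, $V$ is skew-symmetric, and $\|Vx\|_2\le|\beta|\,\|M^{1/2}x\|_2$. Take

$$C=I-\omega M^{-1}A,\qquad\omega=\frac{16}{16+|\beta|^2},\qquad H=\prod_{i=1}^2(8I-M_i)(8I+M_i)^{-1}.$$

The inner process is the Peaceman–Rachford method with one fixed parameter.

In the energy norm, $H$ is self-adjoint with spectrum in $[0,1)$, and $M^{-1}V$ is skew-adjoint with norm $s\le|\beta|/4$. With $c=1-\omega$ we obtain $\|C\|\le\sqrt c$. For $m\ge1$,

$$\|H^m(C-cI)\|\le|\beta|\sup_{x\ge8}x^{-1/2}\Big(\frac{x-8}{x+8}\Big)^m\le|\beta|\sup_{x>0}x^{-1/2}e^{-16m/x}=\frac{|\beta|}{\sqrt{32em}}.$$

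Theorem 1 therefore gives a threshold that depends on $\beta$ but not on $h$.

By comparison, condition (1) in any subordinate norm requires

$$\rho(H)^p<\frac{1-\rho(C)}{\rho(I-C)}\le(1+s^2)^{-1/2}.$$

Testing on two fixed smooth functions shows that $s$ stays away from zero as $h\to0$, whereas $1-\rho(H)=O(h^2)$. For this inner iteration, (1) thus asks for a number of steps of order at least $h^{-2}$.

Our second example shows that the dependence on $\kappa$ matters for an ordinary difference equation. Discretize $-f''+\beta f'+f$, with $0<\beta<2$, on a periodic mesh with an even number $1/h$ of points, using an upwind difference. If $S$ is the cyclic shift, then after scaling

$$M=(2+h^2)I-S-S^{-1},\qquad A=M+\beta h(I-S).$$

Fourier transformation shows that $C=I-M^{-1}A$ satisfies $\|C\|_2\le\beta/2$.

Let $H=(S+S^{-1})/(2+h^2)$ be the undamped Jacobi matrix. On the alternating vector, $C$ has eigenvalue $-a$ and $H$ has eigenvalue $-\mu$, where

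$$a=2\beta h/(4+h^2),\qquad\mu=2/(2+h^2).$$

For odd $p$, the corresponding eigenvalue of $C_p$ is $-a-\mu^p(1+a)$. It is less than $-1$ whenever $p\le\beta/h$, because then

$$p\log(1/\mu)\le\beta h/2<2a\le\log\frac{1+a}{1-a}.$$

The threshold therefore grows at least like $1/h$ for every fixed $\beta$ in this range, however small. For the damped iteration $(I+H)/2$, Corollary 1.2 gives $P=1$ on all meshes once $\beta$ is below an absolute constant.

## 6. Estimates of work

A threshold independent of the mesh does not imply a rate of convergence independent of the mesh. As in [14], we measure work by the total number $W=p_1+\dots+p_k$ of inner iterations.

**THEOREM 5.** *Let the hypotheses of Theorem 1 hold, with $\tau<\infty$. Every sequence with $p_j\ge Qm$ satisfies*

$$\|F_k\|\ge1-Q\kappa\|I-C\|\,W/\tau.\tag{28}$$

*If also $p_j\le\tau$ for all $j$, then $\|F_k\|\le Qe^{-\alpha W/\tau}$.*

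*Proof.* The upper bound is (5). For the lower bound we use

$$I-F_k=\sum_{j=1}^kC_{p_k}\cdots C_{p_{j+1}}S_{p_j}L(I-C).$$

By (5) and (3), $\|x-F_kx\|\le Q\kappa W\|L(I-C)x\|$. Since $\|(L(I-C))^{-1}\|\ge\tau/\|I-C\|$, the infimum of $\|L(I-C)x\|$ over unit vectors is at most $\|I-C\|/\tau$. This gives (28). ∎

Thus every sequence with $Qm\le p_j\le\tau$ halves all errors with $O(\tau)$ inner iterations, and no sequence with $p_j\ge Qm$ does so with $o(\tau)$.

The constants produced by our proof are too large for use in computation, and their best values remain to be found. For self-adjoint $H$ with spectrum in $[0,1]$ and $c=0$, Corollary 1.2 and Theorem 4 show only that some positive $\delta_1$ is permissible and that $\delta_1=0.9$ is not. Inner processes that are not stationary, such as Chebyshev iteration, are not covered here.
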